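# A Five-Thirds Law for Diffusion LMS over Long Lines and Rings of Identical Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the steady-state mean-square deviation (MSD) of diffusion LMS can be lowered by the choice of combination weights. The data are independent and identically distributed over time and nodes, the nodes share a small step-size $\mu$, and the weights are fixed, non-negative, and applied once per iteration. On a line of $N$ nodes, the minimum network MSD has order $\mu/N+\mu^{4/3}N^{-1/3}+\mu^{5/3}$, whereas the best doubly stochastic weights give $\mu/N+\mu^{3/2}$. On a ring with at least order $1/\mu$ nodes, the optimal order is $\mu^{5/3}$ at every node. Thus, for small $\mu$, optimal weights must treat indistinguishable nodes differently. Every connected network with at least order $\mu^{-5/2}$ nodes admits a network MSD of $O(\mu^{5/3})$.**

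***Index Terms*—Adaptive networks, combination weights, diffusion LMS, performance limits, random walks.**

## I. Introduction

We consider a network of $N$ nodes that estimate a vector $w^o$ by diffusion LMS. Each node alternates between an LMS update and a convex combination of its neighbors' estimates. The set of neighbors of node $k$, including $k$, is denoted by $\mathcal N_k$.

Cattivelli and Sayed [1, Sec. V-A] posed the problem of minimizing the steady-state MSD over the combination weights. They showed that the problem becomes convex when the nodes share a step-size and a regressor covariance and the weights are symmetric. They also observed that non-symmetric weights usually perform better. This is expected when some nodes are noisier or better connected than others. Our question is what happens when nothing distinguishes the nodes, as on a ring of identical sensors. Can non-symmetric weights then gain more than a constant factor, and how much more?

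For a fixed network and $\mu\to0$, the optimal weights were found to first order in [2]. With identical nodes, doubly stochastic weights are optimal in that limit and give an MSD of order $\mu/N$. The limit does not describe networks that mix more slowly than the filter forgets. For such networks, the cost that we use appears in the distributed Kalman filter of [3] and in the "effective number of neighbors" of [6], which is analyzed for symmetric weights. Results for spatially regular averaging [4], [5] show that performance is governed by the dimension of the network. In one dimension, diffusive spreading corresponds to an MSD of order $\mu^{3/2}$.

Asymmetry is known to help in related problems. It accelerates consensus [7], and non-symmetric, spatially varying gains improve the coherence of a vehicle string that follows a leader [8]. In both problems a uniform bias toward one neighbor already improves the scaling. On a ring of LMS filters it does not, since the resulting weights are doubly stochastic.

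In this work we show that $\mu^{3/2}$ is not the limit in one dimension, and that the limit is $\mu^{5/3}$. The lower bound covers all admissible weights, with or without measurement exchange. The upper bound uses a one-way flow of estimates, interrupted by two-way segments of many different lengths. Table I summarizes the results. They are statements about orders of magnitude. The constants in our construction are large, and we do not claim a gain at practical step-sizes.

TABLE I
ORDER OF THE MINIMUM NETWORK MSD UNDER ASSUMPTIONS 1 AND 2, WITH $T=1/(\mu\lambda_{\min}(R_u))$

| Network | Doubly stochastic weights | All weights |
|---|---|---|
| Line, any $N$ | $\mu/N+\mu^{3/2}$ | $\mu/N+\mu^{4/3}N^{-1/3}+\mu^{5/3}$ |
| Ring, $N\ge T$ | $\mu^{3/2}$ | $\mu^{5/3}$ |
| Any connected network, $N\ge T^{5/2}$ | not considered | at most $\mu^{5/3}$ |

Section II reduces the problem to one about random walks. Section III constructs the weights, and Section IV analyzes lines and rings. Section V treats general networks.

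## II. Problem Formulation

### A. Diffusion LMS

At time $i$, node $k$ observes a $1\times M$ regressor $\boldsymbol u_{k,i}$ and a scalar $\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i)$. Let $A=[a_{l,k}]$ and $C=[c_{l,k}]$ be non-negative $N\times N$ matrices such that

$$a_{l,k}=c_{l,k}=0\ \text{ if } l\notin\mathcal N_k,\qquad \mathbb 1^TA=\mathbb 1^TC=\mathbb 1^T. \tag{1}$$

Starting from $\boldsymbol w_{k,-1}=0$, the Adapt-then-Combine (ATC) algorithm of [1] computes

$$\begin{cases}\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}+\mu\sum_l c_{l,k}\boldsymbol u_{l,i}^*\big(\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol w_{k,i-1}\big)\\ \boldsymbol w_{k,i}=\sum_l a_{l,k}\boldsymbol\psi_{l,i}.\end{cases} \tag{2}$$

The Combine-then-Adapt (CTA) algorithm performs the two steps in the opposite order. All our results hold for both. With $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$, we define

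$$\mathrm{MSD}_k=\limsup_{i\to\infty}\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2,\qquad \mathrm{MSD}^{\rm network}=\frac1N\sum_k\mathrm{MSD}_k .$$

In a *line*, node $k$ is linked to node $k+1$ for $1\le k<N$. A *ring* has $N\ge3$ and also links node $N$ to node 1.

### B. Modeling Assumptions

*Assumption 1 (Identical nodes):* The regressors are independent and identically distributed over time and nodes, with $R_u=\mathrm E\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}>0$ and $\kappa=\mathrm E\|\boldsymbol u_{k,i}\|^4<\infty$. The noises are independent of each other and of the regressors, with mean zero and variance $\sigma_v^2$.

*Assumption 2 (Step-size):* $0<\mu\le r/(2\kappa)$, where $r=\lambda_{\min}(R_u)$.

The step-size condition does not involve the network. We introduce the memory and the forgetting factor of the filter,

$$T=\frac1{\mu r},\qquad \rho=1-\frac1T .$$

Since $\kappa\ge(\mathrm{Tr}R_u)^2$, we have $\mu\lambda_{\max}(R_u)\le1/2$. Hence $T\ge2$ and $\|I-\mu R_u\|=\rho\ge1/2$.

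The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In bounds on the MSD, these depend only on $r$ and $\mathrm{Tr}R_u$. Everywhere else they are absolute.

### C. Reduction to a Random Walk

Let $X_t$ be the Markov chain that moves from $k$ to $l$ with probability $a_{l,k}$. It traces an estimate back to its sources. When $X_0=k$, its law at time $t$ is $A^te_k$, where $e_k$ is the $k$th unit vector. Define

$$H_k=\sum_{t\ge0}\rho^{2t}\|A^te_k\|^2,\qquad H=\frac1N\sum_kH_k. \tag{3}$$

Thus $H_k$ is the expected discounted number of meetings of two independent walks started at $k$. Since $1/N\le\|A^te_k\|^2\le1$,

$$\frac T{2N}\le H_k\le T. \tag{4}$$

The following lemma relates $H_k$ to the exact MSD, with no terms neglected.

*Lemma 1:* Under Assumptions 1 and 2:

1. For all $A$ and $C$, $\mathrm E\tilde{\boldsymbol w}_{k,i}=(I-\mu R_u)^{i+1}w^o$.
2. On any network, if $C=I$, then $\mathrm{MSD}_k\le8\mu^2\sigma_v^2\,\mathrm{Tr}(R_u)H_k$.
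3. On a line or ring, for every $C$, $\mathrm{MSD}_k\ge\mu^2\sigma_v^2\,rH_k/9$.

*Proof:* See Appendix I. □

By part 1, all weights are compared at the same speed of convergence in the mean. By parts 2 and 3, it remains to study (3).

## III. Multiscale Combination Weights

We first give an informal motivation. Two symmetric walks meet about $\ell$ times while crossing a segment of $\ell$ nodes, and they leave it about $\ell^2$ time steps apart. If they then move in one direction at constant speed, they remain about $\ell^2$ nodes apart. The number of meetings up to time $T$ is then about $\ell+T/\ell^2$, which is of order $T^{1/3}$ when $\ell=T^{1/3}$. Bottlenecks enhance dispersion in a similar way in tilted periodic potentials [9].

One segment helps only the walks that start near it. To serve every node, we use segments of many lengths.

### A. Cells

A *cell* of size $\ell$ consists of consecutive sites $1,\dots,\ell$. The walk moves right with probability $1/4$, moves left with probability $1/4$, and otherwise stays. At site 1 the left move is replaced by staying. A right move from site $\ell$ leaves the cell and enters site 1 of the next cell. In a *closed cell*, this exit is also replaced by staying.

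The *cost* of a set of sites is $\sum_t\sum_x\mathrm P(X_t=x)^2$, where $x$ runs over the set and only one passage through the set is counted. The *discounted cost* includes the factor $\rho^{2t}$.

*Lemma 2:* Consider a cell of size $\ell$.

1. Its cost is at most $4\ell$, whether the walk starts at one of its sites or enters it at a random time.
2. If the walk enters at a time that takes no value with probability above $\eta$, the cost is at most $16\eta\ell^3$.
3. The crossing time $\tau$ from site 1 satisfies $\max_t\mathrm P(\tau=t)\le\ell^{-2}$ and $\mathrm E\rho^\tau\le(1+\ell^2/T)^{-1}$.
4. If the cell is closed instead, its discounted cost from any starting site is at most $T/\ell+4\ell$.

*Proof:* See Appendix II. □

### B. Tracks

We arrange cells as follows.

> **Track with parameters $(j_0,J)$**
>
> Given integers $0\le j_0\le J$, set
> $$n_{j_0}=1,\qquad n_j=2^{J+5j-6j_0}\quad(j_0<j\le J). \tag{5}$$
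> Place cells $n=1,\dots,n_J$ from left to right. Give cell $n$ the size $4^j$, where $j$ is the largest index such that $n_j$ divides $n$.

Each $n_j$ divides $n_{j+1}$, and $n_J=64^{J-j_0}$. Only the last cell has size $4^J$. A *truncated* track is obtained by deleting sites from the left end. What remains of its first cell is treated as a smaller cell.

*Lemma 3:* A complete track has between $4^{j_0}64^{J-j_0}$ and $2\cdot4^{j_0}64^{J-j_0}$ sites, and its crossing time $\tau$ satisfies

$$\mathrm E\rho^\tau\le\left(1+\frac{64^J}{4^{j_0}T}\right)^{-1}. \tag{6}$$

A complete or truncated track has cost at most $2^{11}4^J$ from every starting site.

*Proof:* There are at most $n_J/n_j$ cells of size $4^j$, and $4^j/n_j\le4^{j_0}8^{j_0-j}$. This gives the upper bound on the number of sites. All $n_J$ cells have size at least $4^{j_0}$, which gives the lower bound. Their crossing times are independent, so Lemma 2 yields $\mathrm E\rho^\tau\le(1+16^{j_0}/T)^{-n_J}$. Bernoulli's inequality then gives (6).

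The starting cell costs at most $4\cdot4^J$. Among the cells after it, call a cell a *record* if it is larger than all earlier ones. In particular, the first of them is a record. Records have distinct sizes, so together they cost at most $4\sum_{j\le J}4^j\le6\cdot4^J$.

Consider the run of non-record cells that follows a record of size $4^j$, where $j<J$. The run lies strictly between two consecutive multiples of $n_{j+1}$. It therefore contains at most $n_{j+1}/n_m$ cells of size $4^m$. By (5), the cubes of its cell sizes sum to at most

$$n_{j+1}\sum_{m=j_0}^j\frac{64^m}{n_m}=n_{j+1}64^{j_0}\Big(1+\sum_{m=j_0+1}^j2^{m-J}\Big)\le2^{J+5j+6}.$$

The entry time of each cell in the run contains the crossing time of the record as an independent summand. Part 2 of Lemma 2 thus applies with $\eta=16^{-j}$, and the run costs at most $2^{J+j+10}$. These bounds sum over $j<J$ to at most $2^{10}4^J$. □

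### C. Concatenation

Suppose that a walk from $k$ passes through tracks $V_0,V_1,\dots$ in turn, with repeated passages listed separately. It starts in $V_0$ at time $\tau_0=0$ and enters $V_m$ at time $\tau_m$. Let $h_m$ bound the discounted cost of $V_m$ for a walk that starts in it at time zero. Then

$$\sqrt{H_k}\le\sum_{m\ge0}\mathrm E[\rho^{\tau_m}]\sqrt{h_m}. \tag{7}$$

Indeed, $\sqrt{H_k}$ is the Euclidean norm of the array $\rho^t\mathrm P(X_t=x)$, indexed by $(t,x)$. Split this array according to the current passage $m$ and the value $t'$ of $\tau_m$. By the Markov property, each part has norm at most $\rho^{t'}\mathrm P(\tau_m=t')\sqrt{h_m}$. The triangle inequality gives (7).

## IV. Performance Analysis

### A. Lower Bound for Arbitrary Weights

We now show that no choice of weights improves on the trade-off described in Section III.

*Lemma 4:* For every $A$ satisfying (1) and every node $k$, we have $H_k\gtrsim T^{1/3}$ on a ring, and on a line

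$$H_k\gtrsim\frac TN+\Big(\frac{T^2}N\Big)^{1/3}+T^{1/3}. \tag{8}$$

*Proof:* On a line with $N\le\sqrt T$, the first term in (8) dominates and (4) suffices. In the remaining cases, set $\Lambda=\max\{T,T^2/N\}$ on a line and $\Lambda=T$ on a ring. Then $T\le\Lambda\le T^{3/2}$, and by (4) it is enough to prove $H_k\gtrsim\Lambda^{1/3}$.

We regard the walk as a chain on $\mathbb Z$ started at 0, which moves right from $x$ with probability $p_x$ and left with probability $q_x$. For a ring we use the periodic lift, which can only decrease $H_k$.

*1) Transform:* Let $\imath=\sqrt{-1}$ and $z=\rho e^{-\imath\omega}$, and define

$$f(x)=\sum_{t\ge0}z^t\,\mathrm P(X_t=x),\qquad F(x)=p_xf(x)-q_{x+1}f(x+1).$$

Both sequences are absolutely summable. With $\|f\|^2=\sum_x|f(x)|^2$, Parseval's relation gives

$$H_k\ge\frac1{2\pi}\int_{-\pi}^{\pi}\|f\|^2\,d\omega .$$

It therefore suffices to show that

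$$\|f\|^2\gtrsim\Lambda\qquad\text{whenever }|\omega|\le\Lambda^{-2/3}. \tag{9}$$

Fix such an $\omega$ and write $s=z^{-1}-1=\alpha+\imath\beta$. Since $\cos\omega\ge1-T^{-4/3}/2\ge\rho$, we have

$$0\le\alpha\le2/T,\qquad|\beta|\le2\Lambda^{-2/3},\qquad|s|\le4\Lambda^{-2/3}. \tag{10}$$

Conservation of probability takes the form

$$sf(x)=F(x-1)-F(x)+z^{-1}\delta_{x,0}. \tag{11}$$

At $x=0$, this shows that one of $|sf(0)|$, $|F(-1)|$ and $|F(0)|$ is at least $1/3$. In the first case (9) follows from (10). Otherwise, after reflecting the chain if necessary, we may assume that

$$\Phi\triangleq\max_{x\ge0}|F(x)|\ge1/3 .$$

*2) Phase bound:* This step is a discrete form of Kato's inequality [11]. Write $f(x)=|f(x)|e^{\imath\varphi_x}$, with an arbitrary phase where $f(x)=0$, and let $\theta_x=\varphi_{x+1}-\varphi_x$. Multiply (11) by $e^{-\imath\varphi_x}$, sum over $x$, and take real parts:

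$$\alpha\sum_x|f(x)|+\sum_x\big(p_x|f(x)|+q_{x+1}|f(x+1)|\big)(1-\cos\theta_x)=\mathrm{Re}\,\frac{e^{-\imath\varphi_0}}z\le2 .$$

All terms on the left are non-negative. Hence

$$\sum_x\gamma_x\le2,\qquad\gamma_x\triangleq q_{x+1}|f(x+1)|(1-\cos\theta_x). \tag{12}$$

Let

$$y_x=\big|\mathrm{Im}\big(e^{-\imath\varphi_x}F(x)\big)\big|=q_{x+1}|f(x+1)|\,|\sin\theta_x| .$$

For $x\ge0$ we have $y_x\le\Phi$. Also $y_x^2\le2|f(x+1)|\gamma_x$, because $\sin^2\theta\le2(1-\cos\theta)$. Thus $y_x^3\le2\Phi|f(x+1)|\gamma_x$. Hölder's inequality with exponents $(2,6,3)$ and (12) give

$$\sum_{x\ge1}|f(x)|y_x\le(2\Phi)^{1/3}\sum_{x\ge1}|f(x)|\,|f(x+1)|^{1/3}\gamma_x^{1/3}\le(4\Phi)^{1/3}\|f\|^{4/3}. \tag{13}$$

*3) Energy balance:* For $x\ge1$, (11) reads $F(x-1)=F(x)+sf(x)$. Therefore

$$|F(x-1)|^2-|F(x)|^2\le2\alpha|f(x)||F(x)|+2|\beta||f(x)|y_x+|s|^2|f(x)|^2 .$$

Sum over all $x$ to the right of a point where $\Phi$ is attained. Since $F(x)\to0$, (13) yields

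$$\Phi^2\le2\alpha\sum_{x\ge1}|f(x)||F(x)|+2|\beta|(4\Phi)^{1/3}\|f\|^{4/3}+|s|^2\|f\|^2 .$$

The remaining sum is at most $2\|f\|^2$. On a line it is also at most $\Phi\sqrt N\|f\|$. We use the first bound if $\Lambda=T$ and the second otherwise. Write $\|f\|^2=\xi\Lambda$, divide by $\Phi^2$, and apply (10) and $\Phi\ge1/3$. The result is

$$1\lesssim\xi^{1/2}+\xi^{2/3}+\xi .$$

Hence $\xi\gtrsim1$, which is (9). □

### B. Rings

Let $J$ be the largest integer with $2\cdot64^J\le T$. We call the track with parameters $(0,J)$ the *basic track*. By Lemma 3, it has at most $T$ sites, its cost is $\lesssim T^{1/3}$, and its crossing time satisfies $\mathrm E\rho^\tau\le128/129$.

*Theorem 1:* Let Assumptions 1 and 2 hold on a ring. For all $A$ and $C$ satisfying (1), every node has $\mathrm{MSD}_k\gtrsim\sigma_v^2\mu^{5/3}$. If $N\ge T$, there is an $A$ such that, with $C=I$, every node has $\mathrm{MSD}_k\lesssim\sigma_v^2\mu^{5/3}$.

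*Proof:* The lower bound follows from Lemmas 1 and 4. For the upper bound, cover the ring with complete basic tracks and at most one truncated one. Since $N\ge T$, there is at least one complete track. Of any two successive passages, at least one is then through a complete track, so

$$\mathrm E\rho^{\tau_m}\le(128/129)^{\lfloor(m-1)/2\rfloor},\qquad m\ge1 .$$

Now (7) gives $H_k\lesssim T^{1/3}$, and Lemma 1 applies. □

### C. Lines

On a line the walk cannot circulate. We slow it down as it approaches the right end, using tracks with larger cells and fewer sites.

*Theorem 2:* Let Assumptions 1 and 2 hold on a line of $N$ nodes. Then

$$\boxed{\ \min_{A,C}\mathrm{MSD}^{\rm network}\asymp\sigma_v^2\left(\frac\mu N+\frac{\mu^{4/3}}{N^{1/3}}+\mu^{5/3}\right)\ } \tag{14}$$

where the minimization is subject to (1). This order is attained with $C=I$.

*Proof:* The lower bound follows from Lemmas 1 and 4. For the upper bound, we must make $H$ at most a constant times the right side of (8).

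Let $K$ be the smallest even integer with $64^K\ge3T$, so that $64^K\asymp T$. If $N\le8^K$, use a single closed cell. Lemma 2 gives $H\le T/N+4N\lesssim T/N$.

Suppose that $N>8^K$. For $0\le b\le K/2$, a track of *type* $b$ has parameters $(3b,K+b)$. By Lemma 3:

- it has between $64^{K-b}$ and $2\cdot64^{K-b}$ sites;
- its crossing time satisfies $\mathrm E\rho^\tau\le1/4$;
- its cost is $\lesssim4^{K+b}$.

The track of type $K/2$ is one cell of size $8^K$. We close it and place it at the right end. By Lemma 2, its discounted cost is still $\lesssim8^K=4^{K+K/2}$. Moving left, we place one track of each type $K/2-1,\dots,1$, and then tracks of type 0. We stop when the nodes are exhausted, truncating the last track placed if necessary.

Suppose that node $k$ lies in a track of type $b$. The $m$th track after it has type at most $b+m$ and is entered after $m-1$ complete crossings. By (7),

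$$\sqrt{H_k}\lesssim2^{K+b}\Big(1+\sum_{m\ge1}4^{1-m}2^m\Big)\lesssim2^{K+b}.$$

Let $b_0<K/2$ be the type of the leftmost track. There is exactly one track of each higher type, and it is complete. Thus $N\ge64^{K-b_0-1}$ and

$$H\lesssim4^{K+b_0}+\frac1N\sum_{b>b_0}64^{K-b}4^{K+b}\lesssim4^{K+b_0}.$$

If $b_0=0$, this is $\lesssim T^{1/3}$. If $b_0\ge1$, then $N\le4\cdot64^{K-b_0}$. In that case $64^{K+b_0}\lesssim T^2/N$, and $H\lesssim(T^2/N)^{1/3}$. □

### D. Comparison With Doubly Stochastic Weights

The matrices with $A\mathbb 1=\mathbb 1$ include all symmetric weights. On a ring they also include all rotation-invariant weights, and hence every rule in [1, Table III] when the nodes are identical. The following theorem extends the familiar diffusive scaling to this whole class.

*Theorem 3:* Let Assumptions 1 and 2 hold on a line or ring. Minimizing over $A$ and $C$ subject to (1) and $A\mathbb 1=\mathbb 1$ gives

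$$\min\mathrm{MSD}^{\rm network}\asymp\sigma_v^2\left(\frac\mu N+\mu^{3/2}\right). \tag{15}$$

*Proof:* See Appendix III. □

For $N\ge T$, the symmetry constraint that makes the design problem convex therefore costs a factor of order $\mu^{-1/6}$ on both lines and rings. In particular, on such a ring no rotation-invariant weights are optimal once $\mu$ is small enough.

## V. Weights for General Networks

A general network need not contain a long line. We instead lay the tracks along the levels of a spanning tree and direct the walk into a small part of the network.

*Theorem 4:* Let Assumptions 1 and 2 hold on a connected network with $N\ge T^{5/2}$. There is an $A$ satisfying (1) such that, with $C=I$,

$$\mathrm{MSD}^{\rm network}\lesssim\sigma_v^2\mu^{5/3}. \tag{16}$$

By Theorem 2, this is the best order that can be guaranteed for all such networks.

*Proof:* We show that $H\lesssim T^{1/3}$. By (4), we may assume $T>8$. Set

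$$L=\lceil T^{7/6}\rceil,\qquad m=\lceil T^{2/3}\rceil,\qquad n=Lm\le4T^{11/6}<N .$$

*1) Levels:* Root a spanning tree, and let $h$ be a deepest node with at least $n$ proper descendants. The subtree of each child of $h$ has at most $n$ nodes. Some union $U$ of these subtrees therefore satisfies $n\le|U|<2n$.

Re-root the tree at $h$. The *level* of a node is its tree distance from $h$ if the node is in $U$, and minus that distance otherwise. We choose a level $d\ge1$ and a set $Z$ of nodes at that level:

- If level $L$ is non-empty, let $d=L$ and let $Z$ be one node at this level.
- Otherwise, some level $d\in\{1,\dots,L-1\}$ has at least $m$ nodes. Let $Z$ consist of $m$ of them.

Cover the negative levels with basic tracks, and separately cover the levels $0,\dots,d-1$. In each covering, truncate the leftmost track if necessary. Make level $d$ absorbing. This defines a chain $Y_t$ on the levels. After its starting track it meets at most one truncated track, so the argument for (7) gives, from any start,

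$$\sum_t\rho^{2t}\sum_{x<d}\mathrm P(Y_t=x)^2\lesssim T^{1/3}. \tag{17}$$

We now define a walk on the tree whose level follows $Y_t$.

*2) Negative levels:* Call a node *deep* if it, or one of its descendants, lies at the leftmost level of its cell. A deep node uses the transition probabilities of its level. A right move goes to its parent, which is deep or equal to $h$. A left move goes to a fixed deep child, which exists whenever a left move is allowed.

Every other node at a negative level moves to its parent with probability one. From such a node, the walk reaches a deep node or $h$ within one cell length. This takes at most $T^{1/3}$ steps and adds at most $T^{1/3}$ to $H_k$.

*3) Non-negative levels:* Let $\nu(v)$ be the fraction of $Z$ in the subtree of $v$. A node $v$ with $\nu(v)>0$ and level below $d$ uses the transition probabilities of its level. A left move goes to its parent. A right move goes to the child $v'$ with conditional probability $\nu(v')/\nu(v)$. There is no left move from $h$, because a cell begins at level 0. All other nodes of $U$, including those of $Z$, give themselves weight one.

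Both moves carry the distribution $\nu$ on one level to the distribution $\nu$ on the new level. By induction on time, a walk that has passed through $h$ is distributed according to $\nu$ on its current level, given its sequence of levels. At level $d$ it is therefore uniform on $Z$.

*4) Cost:* Let $k\notin U$. Two walks can meet only if their levels agree, and neither reaches $Z$ before time $d$. From (17),

$$H_k\lesssim T^{1/3}+\frac{T\rho^{2d}}{|Z|}.$$

If $d=L$, the last term is at most $T\exp(-2T^{1/6})\lesssim1$. Otherwise it is at most $T/m\le T^{1/3}$. For $k\in U$ we use $H_k\le T$. These nodes contribute at most $2nT/N\le8T^{1/3}$ to $H$. Lemma 1 completes the proof. □

Our constructions give zero weight to some links, but this is not essential. The series (3) converges uniformly in $A$, so $H_k$ is continuous in $A$. Mixing $A$ with a sufficiently small amount of the uniform rule $a_{l,k}=1/|\mathcal N_k|$ preserves the bounds of Theorems 1, 2 and 4 and makes $A$ primitive.

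## VI. Conclusion

For identical nodes with independent data, we solved the weight optimization problem of [1] up to constant factors on all lines and on rings with $N\ge T$. On long lines and rings the optimal MSD has order $\mu^{5/3}$, while doubly stochastic weights cannot improve on $\mu^{3/2}$. A network MSD of order at most $\mu^{5/3}$ is available on every connected network with $N\ge T^{5/2}$.

We have not determined the optimal order on rings with $\sqrt T<N<T$, nor whether (14) is an upper bound for every connected network of every size. Our lower bounds do not cover negative or time-varying weights, node-dependent step-sizes, or two combination steps per iteration.

## Appendix I
## Proof of Lemma 1

Let $B=I-\mu R_u$. For ATC, set $\epsilon=1$ and $\tilde{\boldsymbol\phi}_{k,i}=\tilde{\boldsymbol w}_{k,i}$. For CTA, set $\epsilon=0$ and $\tilde{\boldsymbol\phi}_{k,i}=\sum_la_{l,k}\tilde{\boldsymbol w}_{l,i}$. Define

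$$\boldsymbol g_{k,i}=\sum_lc_{l,k}\boldsymbol u_{l,i}^*\boldsymbol v_l(i),\qquad\boldsymbol\zeta_{k,i}=\sum_lc_{l,k}(\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}-R_u)\tilde{\boldsymbol\phi}_{k,i-1}.$$

Iterating the error recursion and using (1), we obtain

$$\tilde{\boldsymbol w}_{k,i}=B^{i+1}w^o-\mu\sum_{t=0}^iB^t\sum_l[A^{t+\epsilon}e_k]_l\,(\boldsymbol g_{l,i-t}+\boldsymbol\zeta_{l,i-t}). \tag{18}$$

Both $\boldsymbol g_{l,i}$ and $\boldsymbol\zeta_{l,i}$ have mean zero given the data before time $i$. This proves part 1 and shows that terms from different times are uncorrelated. The $\boldsymbol g$ terms are also uncorrelated with the $\boldsymbol\zeta$ terms of the same time, because the current noise is zero-mean and independent of the regressors and of the past.

Keeping only the $\boldsymbol g$ terms gives

$$\mathrm{MSD}_k\ge\mu^2\sigma_v^2\sum_{t\ge0}\mathrm{Tr}(R_uB^{2t})\,\|CA^{t+\epsilon}e_k\|^2 ,$$

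where $\mathrm{Tr}(R_uB^{2t})\ge r\rho^{2t}$. On a line or ring, each column of $C$ has at most three nonzero entries, which sum to one. For every non-negative vector $y$, we thus have

$$\|Cy\|^2\ge\sum_{l,k}c_{l,k}^2y_k^2\ge\|y\|^2/3 .$$

The same holds for $A$, and part 3 follows.

Now let $C=I$ and $m_i=\max_l\mathrm E\|\tilde{\boldsymbol w}_{l,i}\|^2$. The vectors $\boldsymbol\zeta_{l,i}$ are uncorrelated across $l$, and $\mathrm E\|\boldsymbol\zeta_{l,i}\|^2\le\kappa m_{i-1}$. From (18),

$$\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2\le\rho^{2i+2}\|w^o\|^2+\mu^2\sum_{t=0}^i\rho^{2t}\|A^{t+\epsilon}e_k\|^2\big(\sigma_v^2\mathrm{Tr}R_u+\kappa m_{i-t-1}\big). \tag{19}$$

We have $\sum_t\rho^{2t}\le T$ and $\mu^2\kappa T\le1/2$. By induction, $m_i$ is bounded. Its upper limit $m_\infty$ then satisfies $m_\infty\le\mu^2T\sigma_v^2\mathrm{Tr}R_u+m_\infty/2$, so $\kappa m_\infty\le\sigma_v^2\mathrm{Tr}R_u$. Taking the upper limit in (19) gives

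$$\mathrm{MSD}_k\le2\mu^2\sigma_v^2\,\mathrm{Tr}(R_u)\,\rho^{-2}H_k .$$

Part 2 follows from $\rho\ge1/2$. □

## Appendix II
## Proof of Lemma 2

Let $Q$ be the matrix of transition probabilities within the cell. It is symmetric, and it is positive semi-definite by diagonal dominance. For a cell with an exit, its eigenvalues $\lambda_1,\dots,\lambda_\ell$ lie in $[0,1)$, and direct substitution verifies that

$$\sum_{t\ge0}[Q^t]_{x,y}=[(I-Q)^{-1}]_{x,y}=4\big(\ell+1-\max\{x,y\}\big)\le4\ell. \tag{20}$$

The cost from site $x$ is $\sum_t[Q^{2t}]_{x,x}\le4\ell$. If the walk enters at a time with probability mass function $\pi$, then $\mathrm P(X_t=y)$ is the convolution of $\pi$ with $g_y(t)=[Q^t]_{1,y}$. Young's inequality gives the two bounds

$$\|\pi*g_y\|_2^2\le\|g_y\|_2^2,\qquad\|\pi*g_y\|_2^2\le\|\pi\|_2^2\,\|g_y\|_1^2\le\eta(4\ell)^2 .$$

Summing over $y$ proves parts 1 and 2.

For part 3 we recall the classical factorization of birth-and-death passage times (see [10]). By Cramer's rule,

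$$\mathrm Ez^\tau=\frac z4[(I-zQ)^{-1}]_{1,\ell}=\frac{(z/4)^\ell}{\det(I-zQ)}=\prod_{j=1}^\ell\frac{(1-\lambda_j)z}{1-\lambda_jz},$$

where the constant is fixed by the value 1 at $z=1$. Thus $\tau$ is distributed as a sum of independent geometric variables. One of them has success probability $\gamma=1-\max_j\lambda_j$. By (20),

$$\frac1\gamma\ge\frac1\ell\,\mathbb 1^T(I-Q)^{-1}\mathbb 1=\frac4\ell\sum_{j=1}^\ell j^2\ge\ell^2 .$$

Consequently $\mathrm P(\tau=t)\le\gamma\le\ell^{-2}$, and

$$\mathrm E\rho^\tau\le\frac{\gamma\rho}{1-(1-\gamma)\rho}\le\frac1{1+\ell^2/T}.$$

For a closed cell, let $v=e_x-\mathbb 1/\ell$. Then $[Q^t]_{x,x}=1/\ell+v^TQ^tv$, and $v^TQ^tv\ge0$ for all $t$. The discounted cost is therefore at most $T/\ell+v^T(I-Q)^\dagger v$, where $\dagger$ denotes the pseudo-inverse. The vector $v$ is the average over $y$ of the vectors $e_x-e_y$, on which this convex quadratic form equals $4|x-y|$. This proves part 4. □

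## Appendix III
## Proof of Theorem 3

By Lemma 1, we must show that the minimum of $H$ has order $T/N+\sqrt T$.

For the upper bound, use one closed cell if $N<\lceil\sqrt T\rceil$. Otherwise, partition the nodes into closed cells with sizes between $\lceil\sqrt T\rceil$ and $2\lceil\sqrt T\rceil$. These weights are symmetric, and part 4 of Lemma 2 gives the claim.

For the lower bound, (4) reduces the task to proving $H\gtrsim\sqrt T$ for $N\ge3$. A line is a ring with an unused link, so we consider a ring with right and left probabilities $p_x$ and $q_x$. Double stochasticity means that $p_x-q_{x+1}$ equals a constant $c$. Let $\chi(x)=q_{x+1}-q_x$.

We use the forward–backward martingale decomposition of [12]. Start the walk from the uniform law, which is stationary, and let $\Delta_j\in\{-1,0,1\}$ be its step from $X_j$ to $X_{j+1}$. Then

$$\mathrm E[\Delta_j\mid X_0,\dots,X_j]=c+\chi(X_j),\qquad\mathrm E[\Delta_j\mid X_{j+1},X_{j+2},\dots]=c-\chi(X_{j+1}).$$

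Moreover,

$$2\sum_{j<t}(\Delta_j-c)=\sum_{j<t}[\Delta_j-c-\chi(X_j)]+\sum_{j<t}[\Delta_j-c+\chi(X_{j+1})]+\chi(X_0)-\chi(X_t).$$

Each sum on the right has uncorrelated zero-mean terms of variance at most one, and $|\chi|\le1$. The displacement at time $t$ therefore differs from $ct$ by at most $\sqrt t+1$ in root mean square.

By Chebyshev's inequality, with probability at least $3/4$ the walk lies in a set of at most $4\sqrt t+5$ nodes determined by $X_0$. The Cauchy–Schwarz and Jensen inequalities then give

$$\frac1N\sum_k\|A^te_k\|^2\ge\frac{9/16}{4\sqrt t+5}.$$

Since $\rho^{2t}\ge1/16$ for $t\le T$, summing over these $t$ gives $H\gtrsim\sqrt T$. □
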